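# MINIMAX RATES FOR HIERARCHICAL FUNCTIONAL DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random function can be generated in two stages: one diffusion draws a global state in $\mathbb R^L$, and a second draws the residual field using a local polynomial statistic at each query. The existing end-to-end Wasserstein bound for this scheme postulates its learning and discretization rates, and it does not tend to zero. We determine the optimal error for smooth hierarchical Gaussian process mixtures. Suppose that $N$ functions of Sobolev smoothness $s>d/2$ are observed at $m$ points in dimension $d$. Let the global density have smoothness $\theta$, let the residual law depend on the global state with smoothness $\beta\ge1$, and let $L\ge2$. Then the minimax $\mathcal W_2$ risk has order

$$N^{-\frac{\theta+1}{2\theta+L}}+N^{-\frac{\beta+\gamma}{2\beta+L+2-2\gamma}}+m^{-s/d},\qquad \gamma=\frac{2s}{2s+d}.$$

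The two-stage sampler attains this rate with explicit denoisers and no logarithmic loss. No covariance decay or screening condition is needed. The middle term is polynomially smaller than the best possible error for the conditional law of the residual. The gain comes from a transport inequality that corrects residual errors by moving the global state. The upper bound extends to non-Gaussian residuals as an oracle inequality.

## 1 INTRODUCTION

Diffusion models on function spaces generate fields that can be read at any resolution (Kerrigan et al., 2023; Pidstrigach et al., 2024; Lim et al., 2025). They are trained on finitely many functions, each recorded at finitely many points. How accurately can the law of the whole function be generated from such data?

Anonymous (2027) studies this question for a hierarchical model with an $L$-dimensional global state and a conditionally Gaussian residual. The residual denoiser reads the $D_p$ coefficients of a degree-$p$ polynomial fit in a window of radius $r$. The main result of that paper (Theorem 10, in its precise form (39)) is

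$$
\begin{aligned}
\mathbb E\,\mathcal W_2(\mu_F,\mu_{\hat F})\lesssim{}& N^{-\frac{\theta+1-\delta}{2(2\theta+L)}}+N_*^{-\frac{\beta}{2\beta+L+D_p+d+1}}+N^{-\frac{\beta}{2\beta+L}}+m^{-s/d}\\
&+\sqrt{m/\lambda_{\min}(C_U)}\;r^{\frac{d-1}2}e^{-\frac r{2l_c}}+\sqrt m\,r^{k+\frac d2}+\epsilon_{\rm stop}.
\end{aligned}\tag{1}
$$

Here $\beta$, written $\theta'$ there, is the smoothness of the denoiser. The quantity $N_*\lesssim N$ is an effective sample size, $C_U$ is the noise covariance, $k$ is a local approximation order, and $l_c$ is the correlation length. The second, third and fourth terms are assumed rather than derived. The theorem requires $r\ge l_c$, so the sixth term stays away from zero and grows with the resolution. No lower bound is given.

There is also a less visible loss. The proof of (1) compares true and learned residuals at the same global state, and such a comparison cannot beat the regression rate $N^{-\beta/(2\beta+L)}$. A regression error, however, oscillates as a function of the global state. Much of it can be removed by moving that state a short distance.

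**Our contributions.** We prove a transport inequality that quantifies this effect uniformly in the dimension of the residual (Theorem 2). We use it to replace (1), for the same reverse flow and local statistic, by

$$
\mathbb E\,\mathcal W_2(\mu_F,\mu_{\hat F})\lesssim N^{-\frac{\theta+1}{2\theta+L}}+N^{-\frac{\beta+\gamma}{2\beta+L+2-2\gamma}}+m^{-s/d}+D_p^{-s/d}+\Delta_{\rm model}+\epsilon_{\rm stop}\tag{2}
$$

(Theorem 6). All rates in (2) are derived from conditions on the data law. The term $\Delta_{\rm model}$ vanishes for smooth Gaussian process mixtures. For that class we prove a matching lower bound, jointly in $N$ and $m$ (Theorem 7 and Corollary 8).

## 2 BACKGROUND

**Setup and Notation.** Fix a bounded Lipschitz domain $\chi\subset\mathbb R^d$ and $\mathcal H=H^s(\chi)$ with $s>d/2$. For functions on $\chi$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\chi)$, as does $\mathcal W_2$. Fix $L\ge2$ and bounded linear maps $S_L:\mathcal H\to\mathbb R^L$ and $\mathcal R:\mathbb R^L\to\mathcal H$ with $S_L\mathcal R=I$. A function $F_0\sim\mu_F$ has global state $A_0=S_LF_0$, with law $\mu_A$ on $\Omega=[-1,1]^L$, and residual $U_0=F_0-\mathcal RA_0$.

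The design $X_m\subset\chi$ has $m$ points and fill distance at most $C_Xm^{-1/d}$. The training set consists of $N$ independent copies $(A^i,U^i(X_m))$ of $(A_0,U_0(X_m))$. For anchor and least squares encoders, these are computable from the values of the training functions on $X_m$.

We fix $\beta\ge1$ and write $C^\beta$ for the Hölder class, with $C^1$ meaning Lipschitz. Its norm is the maximum of the sup norms of the derivatives of order below $\beta$ and the top Hölder seminorm. Put

$$\gamma=\frac{2s}{2s+d}\in(\tfrac12,1),\qquad \varrho_N=N^{-\frac{\beta+\gamma}{2\beta+L+2-2\gamma}},\qquad p_N=\lceil\varrho_N^{-1/s}\rceil .$$

Constants may depend on $\chi,s,L,\beta,C_X,\mathcal R$ and the parameters of Assumption 1. They never depend on $N,m,r,p$ or $\epsilon$.

**Reverse Flow.** The schedule $(\alpha_t,\sigma_t)$ is continuously differentiable on $[\epsilon,1]$, with $\sigma_t>0$, $(\alpha_1,\sigma_1)=(0,1)$ and $\alpha_\epsilon\in[\frac12,1]$. We set $\epsilon_{\rm stop}=1-\alpha_\epsilon+\sigma_\epsilon$. A denoiser $D$ drives the flow

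$$\partial_tx_t=\frac{\dot\sigma_t}{\sigma_t}x_t+\Big(\dot\alpha_t-\frac{\alpha_t\dot\sigma_t}{\sigma_t}\Big)D(t,x_t)\tag{3}$$

from Gaussian noise at $t=1$ down to $t=\epsilon$.

**Local Regression.** Let $\mathcal P_p$ be the polynomials of degree at most $p$, and let $D_p=\dim\mathcal P_p$. Fit an element of $\mathcal P_p$ to $u$ on $\{x\in X_m:0<|x-q|\le r\}$ by least squares with weights $W(|x-q|/r)$, where $W\ge0$ is positive on $[0,\frac12]$. The statistic $l(u;q)$ lists the fitted coefficients in the monomials $((x-q)/r)^\alpha$. We call $(r,p)$ *admissible* if the fit is unique at every $q$, a condition that Anonymous (2027, Appendix C.3) also requires. Let $\mathcal T_q$ map coefficients back to their polynomial. For admissible $(r,p)$,

$$\mathcal T_q\,l(u;q)=u\qquad\text{for all }u\in\mathcal P_p.\tag{4}$$

**Related Work.** The hierarchy, sampler and local statistic are those of Anonymous (2027). Other guarantees in function space are stated in terms of the training loss (Pidstrigach et al., 2024; Pieper-Sethmacher & Paulin, 2026) or take a generation rate as a hypothesis (Qi et al., 2026). In finite dimension, statistical rates are known for diffusions and flows (Oko et al., 2023; Fukumizu et al., 2024), conditional generation (Tang et al., 2024; Park et al., 2026) and localized scores (Gottwald et al., 2025). Chemseddine et al. (2024) discuss the difference between joint and conditional Wasserstein distances.

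The first term of (2) is the density estimation rate of Niles-Weed & Berthet (2022), and we claim no novelty for it. Their work and Peyre (2018) control $\mathcal W_2$ by a negative norm of a difference of densities. Theorem 2 carries that idea over to the parameters of a Gaussian kernel of arbitrary dimension. Our regression analysis uses the Aubin–Nitsche duality argument and sup norm stability of spline projections (Demko et al., 1984; Huang, 2003). To our knowledge, the exponent of $\varrho_N$ is new both as an upper and as a lower bound.

## 3 HIERARCHICAL FUNCTIONAL DIFFUSION

### 3.1 FROM CONDITIONAL TO JOINT TRANSPORT

The following calculation motivates the construction and is not used in the proofs. A block of $J$ residual coordinates of comparable frequency has amplitude about $w=J^{-s/d-1/2}$ per coordinate. Suppose its covariance has relative error $h^\beta$, oscillating at scale $h$ in the global state. Correcting the error by moving the residual costs $w\sqrt J\,h^\beta$. Correcting it by moving the global state costs $h\sqrt J\,h^\beta$.

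The worst block has $w=h$, that is $J=h^{-2(1-\gamma)}$, and it costs $h^{\beta+\gamma}$. Estimating its covariance to this accuracy from the $Nh^L$ samples in a cell requires $J/(Nh^L)=h^{2\beta}$. Together these relations give $h^{\beta+\gamma}=\varrho_N$.

### 3.2 HIERARCHICAL DIFFUSION FRAMEWORK

Let $\bar p=\min\{p,p_N\}$, and let $P$ be the $L^2(\chi)$ projection onto $\mathcal P_{\bar p}$. Let $I_mu$ be the interpolant of $u(X_m)$ with least $\mathcal H$ norm, and set $Y^i=PI_mU^i$. The terminal noises are independent, with $A_1\sim\mathcal N(0,I_L)$ and $U_1\sim\mathcal N(0,C_U)$, where $C_U=I/D_{\bar p}$ on $\mathcal P_{\bar p}$.

Divide $\Omega$ into cubic cells of side

$$h=2\big/\big\lceil4N^{1/(2\beta+L+2-2\gamma)}\big\rceil ,\qquad\text{so that } h^{\beta+\gamma}\asymp\varrho_N.$$

Let $\mathcal V$ be the continuous functions that are polynomials of coordinate degree at most $\lceil\beta\rceil$ on each cell. The least squares fit in $\mathcal V$ to data $(A^i,y_i)$ has the form $\sum_i\omega_i(\cdot)y_i$, with $\omega_i\in\mathcal V$ and $\sum_i\omega_i=1$. Define

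$$\hat H(a)=\sum_i\omega_i(a)Y^i,\qquad \hat C(a)=\Big[\sum_i\omega_i(a)\,Y^i\otimes Y^i-\hat H(a)\otimes\hat H(a)\Big]_+,\tag{5}$$

where $[\cdot]_+$ is the positive part. If the fit is not unique, or if $\|\hat H(a)\|^2+\operatorname{tr}\hat C(a)>N$, reset both quantities to zero at that $a$.

**Denoising.** The residual denoiser is

$$D(t,a,l,q)=\Big[\hat H(a)+\alpha_t\hat C(a)\big(\alpha_t^2\hat C(a)+\sigma_t^2C_U\big)^{-1}\big(P\mathcal T_ql-\alpha_t\hat H(a)\big)\Big](q).\tag{6}$$

When the positive part and the reset are inactive, (6) minimizes the weighted denoising loss

$$\sum_i\omega_i(a)\,\mathbb E_{U_1}\big|D\big(l(\alpha_tY^i+\sigma_tU_1;q)\big)-Y^i(q)\big|^2$$

over affine functions of $l$. Indeed, this loss depends only on the moments in (5), so it equals the population loss under $\mathcal N(\hat H(a),\hat C(a))$. By (4), the Bayes rule for that law is (6).

The global denoiser is $\mathbb E[\tilde A\mid\alpha_t\tilde A+\sigma_tA_1=\cdot\,]$, where $\tilde A$ has the estimated density $\hat f$ of Proposition 4.

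**Generation.** Run (3) with the global denoiser, and reflect each coordinate of the result into $[-1,1]$ to obtain $\hat A$. Then run (3) at every context point and query $q$, with denoiser $D(t,\hat A,l(\hat U_t;q),q)$. The output is $\hat F=\mathcal R\hat A+\hat U_\epsilon$, and $\mu_{\hat F}$ is its law given the training set.

**Proposition 1.** *(i) For admissible $(r,p)$, both flows have unique solutions. The global flow stops at the law of $\alpha_\epsilon\tilde A+\sigma_\epsilon A_1$. Given $\hat A=a$, the residual flow stops at the law of $\alpha_\epsilon\tilde U+\sigma_\epsilon U_1$, where $\tilde U\sim\mathcal N(\hat H(a),\hat C(a))$ is independent of $U_1$.*

*(ii) For each $r_0>0$ there is $c_*>0$ such that $(r,p)$ is admissible whenever $r\ge r_0$ and $p+1\le c_*m^{1/d}$.*

## 4 THEORETICAL ANALYSIS

**Assumption 1.** *The law $\mu_A$ has a density $f$ on $\Omega$ with $M^{-1}\le f\le M$ and $\|f\|_{B^\theta_{p_0,q_0}}\le M$, where $p_0,q_0\in[1,\infty]$ and $\theta>L(1/p_0-1/2)_+$. Moreover $\mathbb E\|U_0\|_{\mathcal H}^2\le M$.*

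The bound (1) imposes such conditions on $f$ through Oko et al. (2023).

### 4.1 JOINT TRANSPORT BOUND

For $z\in\mathbb R^J$ write $\bar z=(1,z)$, indexed by $0,\dots,J$. A positive definite matrix $Q$ with $Q_{00}=1$ determines a unique Gaussian density $\pi_Q$ on $\mathbb R^J$ with $\mathbb E\,\bar z\bar z^T=Q$. We call a field $a\mapsto Q(a)$ of such matrices *$\kappa$-regular* if its spectra lie in $[\kappa^{-1},\kappa]$ and each entry is $\kappa$-Lipschitz on $\Omega$.

Put $w_j=(1+j)^{-s/d-1/2}$, and let $\mathcal W_{2,w}$ be the Wasserstein distance for the squared norm $|a|^2+\sum_{j\geq 1}w_j^2z_j^2$. For $g\in L^2(\Omega)$ and $0<w\le1$, define

$$\|g\|_{*,w}=\sup\Big\{\int_\Omega g\phi:\ \phi\in H^1(\Omega),\ \|\nabla\phi\|_2^2+w^{-2}\|\phi\|_2^2\le1\Big\}.$$

This norm is at most $w\|g\|_2$. It is much smaller when $g$ oscillates at a scale finer than $w$.

**Theorem 2 (Joint Transport Bound).** *Let $M^{-1}\le f\le M$ be a density on $\Omega$, and let $Q,Q'$ be $\kappa$-regular. With constants depending on $\kappa$ but not on $J$,*

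$$\mathcal W_{2,w}^2\big(f\pi_Q,\ f\pi_{Q'}\big)\lesssim\sum_{j,k=0}^J\big\|f\,(Q'-Q)_{jk}\big\|_{*,w_{j\vee k}}^2,\tag{7}$$

*and $\mathcal W_{2,w}(\pi_{Q(a)},\pi_{Q(a')})\lesssim|a-a'|$ for all $a,a'\in\Omega$.*

The inequality has no second-order remainder, although $\pi_Q$ is nonlinear in $Q$ and the two joint laws may be nearly singular.

### 4.2 A CLASS OF SMOOTH GAUSSIAN PROCESS MIXTURES

For a Gaussian kernel $a\mapsto\mathsf K_a=\mathcal N(H(a),C_a)$ on $\mathcal H$ and $g\in L^2(\chi)$, put

$$\mathsf m_g(a)=\langle H(a)-H(0),g\rangle,\qquad \mathsf v_g(a)=\operatorname{Var}_{U\sim\mathsf K_a}\langle U,g\rangle .$$

Let $\mathcal G^\beta(M)$ consist of the kernels with $\sup_a\mathbb E_{\mathsf K_a}\|U\|_{\mathcal H}^2\le M$ and

$$\|\mathsf m_g\|_{C^\beta}^2+\|\mathsf v_g\|_{C^\beta}\le M\inf_{a\in\Omega}\mathsf v_g(a)\qquad\text{for all }g\in L^2(\chi).\tag{8}$$

Thus the law of each linear measurement varies smoothly relative to its own spread. The covariance may be degenerate, nonstationary and of long range, and its eigenfunctions are unknown. For an arbitrary data law, define

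$$\Delta_{\rm model}=\inf_{\mathsf K\in\mathcal G^\beta(M)}\big[\mathbb E\,\mathcal W_2^2(\mu_{U_0|A_0},\mathsf K_{A_0})\big]^{1/2}.$$

**Proposition 3.** *Let $\xi$ be white noise on a separable Hilbert space $E$, let $B:E\to\mathcal H$ be Hilbert–Schmidt, and let $H_0\in\mathcal H$. Let $b\in C^\beta(\Omega;E)$, and let $\Sigma(a)\succeq cI$, with $c>0$, be $C^\beta$ in operator norm. Then the law of $H_0+B(b(a)+\Sigma(a)^{1/2}\xi)$ belongs to $\mathcal G^\beta(M)$ for some $M$.*

This covers every smooth nondegenerate Gaussian family on a finite basis. It also covers projected Matérn fields whose variance, range and anisotropy depend smoothly on $a$. For these, take $E=L^2(\mathbb R^d)$ and $B=(I-\mathcal RS_L)(1-\Delta)^{-\tau/2}$, with restriction to $\chi$ understood and $\tau>s+d/2$. Let $\Sigma(a)$ be the Fourier multiplier

$$v(a)\Big(\frac{1+|\zeta|^2}{1+\zeta^T\Gamma(a)\zeta}\Big)^{\tau},$$

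where $v>0$ and $\Gamma\succ0$ are of class $C^\beta$.

### 4.3 LEARNING ERROR

**Proposition 4 (Global stage).** *Under Assumption 1, there is a density estimator $\hat f$ with values in $[M^{-1},M]$ such that $\mathbb E\,\mathcal W_2(f,\hat f)\lesssim N^{-(\theta+1)/(2\theta+L)}+\varrho_N$.*

**Proposition 5 (Residual stage).** *Let $J\le D_{p_N}$. Let $Q$ have spectra in $[\kappa^{-1},\kappa]$ and satisfy $\|Q\|_{C^\beta}\le\kappa$ in operator norm. Let $(A^i,Z^i)$ be independent with density $f\pi_Q$, where $M^{-1}\le f\le M$, and put $\hat Q=\sum_i\omega_i\bar Z^i(\bar Z^i)^T$.*

*There are constants $N_0,\kappa'$ such that, for $N\ge N_0$, the following hold on an event $\mathcal E$ of probability at least $1-N^{-2}$: the least squares fit is unique, $\hat Q$ is $\kappa'$-regular, and*

$$\sum_i|\omega_i(a)|\,\bar Z^i(\bar Z^i)^T\preceq\kappa'I\quad\text{for all }a,\qquad \max_i\int_\Omega|\omega_i|\le\frac{\kappa'}N.\tag{9}$$

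*Moreover,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j,k}\|f(\hat Q-Q)_{jk}\|_{*,w_{j\vee k}}^2\Big]\lesssim\varrho_N^2.\tag{10}$$

### 4.4 END-TO-END BOUND AND OPTIMALITY

**Theorem 6 (End-to-end Bound).** *Under Assumption 1, for every $N$, $m$ and admissible $(r,p)$, the sampler of Section 3.2 satisfies*

$$\mathbb E\,\mathcal W_2(\mu_F,\mu_{\hat F})\lesssim N^{-\frac{\theta+1}{2\theta+L}}+N^{-\frac{\beta+\gamma}{2\beta+L+2-2\gamma}}+m^{-s/d}+D_p^{-s/d}+\Delta_{\rm model}+\epsilon_{\rm stop}.$$

Let $\mathfrak M$ be the class of data laws that satisfy Assumption 1 and whose residual kernel lies in $\mathcal G^\beta(M)$.

**Theorem 7 (Lower Bound).** *If $M$ is a sufficiently large constant, every estimator $\hat\mu$ computed from the training set satisfies*

$$\sup_{\mathfrak M}\mathbb E\,\mathcal W_2(\mu_F,\hat\mu)\gtrsim N^{-\frac{\theta+1}{2\theta+L}}+N^{-\frac{\beta+\gamma}{2\beta+L+2-2\gamma}}+m^{-s/d}.\tag{11}$$

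*Every estimated kernel $\hat{\mathsf K}$ satisfies*

$$\sup_{\mathfrak M}\mathbb E\Big[\int\mathcal W_2^2(\mu_{U_0|a},\hat{\mathsf K}_a)\,\mu_A(da)\Big]^{1/2}\gtrsim N^{-\frac\beta{2\beta+L}}.\tag{12}$$

*Both bounds persist, with constants depending on $c_0,l_c>0$, if one also requires $|\operatorname{Cov}(U_0(x),U_0(y)\mid A_0)|\le c_0e^{-|x-y|/l_c}$.*

**Corollary 8.** *For such $M$, the minimax risk over $\mathfrak M$ has the order of the right side of (11). For $r\ge r_0$ and $m\ge c_*^{-d}$, the sampler attains it with $p=\min\{p_N,\lfloor c_*m^{1/d}\rfloor-1\}$ and $\epsilon_{\rm stop}\le\varrho_N$.*

This follows from Proposition 1(ii) and Theorems 6 and 7. For bounded $m$, a constant estimator has the required order. The dimension of the local statistic is at most $D_{p_N}$, however large $m$ is.

**Comparison with (1).** The global exponent doubles, and the $N_*$ term disappears. The localization and compression terms, whose sum does not vanish, are replaced by $D_p^{-s/d}$. The residual exponent strictly increases, because

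$$\frac{\beta+\gamma}{2\beta+L+2-2\gamma}\quad\text{is the mediant of}\quad\frac\beta{2\beta+L}<\frac12\quad\text{and}\quad\frac\gamma{2-2\gamma}=\frac sd>\frac12 .$$

For $L=25$, $d=2$, $s=3$ and $\beta=1$, it rises from $1/27$ to $7/110$. By (12), no bound that contains the conditional error of the residual, such as Theorem 4 of Anonymous (2027), can reach this rate. By the last sentence of Theorem 7, covariance decay at a fixed length does not improve the rate.

We use no screening, stationarity, or assumed Lipschitz bound on the learned denoiser. Condition (8) takes the place of the postulated learning rate. It is not implied by that postulate, and laws that violate it incur the term $\Delta_{\rm model}$.

## 5 CONCLUSION

Hierarchical functional diffusion can generate smooth Gaussian process mixtures at the exact minimax rate. The residual's contribution to this rate is smaller than the error of learning its conditional law.

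The result has three limitations. It concerns explicit denoisers and the continuous-time flow, and makes no claim about networks trained by gradient descent. It assumes $L\ge2$, $\beta\ge1$ and known smoothness. Finally, localization costs nothing because the noise and the fitted residual are polynomials, whose degree grows with $N$. We do not claim that the Bayes denoiser of the data is local. Evaluating (4) from a small window is ill-conditioned at high degree, so an implementation should evolve the polynomial coefficients directly, which gives the same output.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. Appendix A collects the external results and auxiliary lemmas, and Appendix B contains the remaining proofs.

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

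Anonymous. Hierarchical functional diffusion models with global and local statistics. Submitted to ICLR, 2027.

R. Arcangéli, M. C. López de Silanes, and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing. *Numerische Mathematik*, 107, 2007.

C. Canuto and A. Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. *Mathematics of Computation*, 38, 1982.

J. Chemseddine, P. Hagemann, G. Steidl, and C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. arXiv:2403.18705, 2024.

P. Clément. Approximation by finite element functions using local regularization. *RAIRO Analyse Numérique*, 9, 1975.

S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

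K. Fukumizu, T. Suzuki, N. Isobe, K. Oko, and M. Koyama. Flow matching achieves almost minimax optimal convergence. arXiv:2405.20879, 2024.

G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. T. Tong. Localized diffusion models. arXiv:2505.04417, 2025.

J. Z. Huang. Local asymptotics for polynomial spline regression. *Annals of Statistics*, 31, 2003.

G. Kerrigan, J. Ley, and P. Smyth. Diffusion generative models in infinite dimensions. In *AISTATS*, 2023.

J. H. Lim et al. Score-based diffusion models in function space. *Journal of Machine Learning Research*, 26, 2025.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50, 2022.

K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. In *ICML*, 2023.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

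R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24, 2018.

J. Pidstrigach, Y. Marzouk, S. Reich, and S. Wang. Infinite-dimensional diffusion models. *Journal of Machine Learning Research*, 25, 2024.

T. Pieper-Sethmacher and D. Paulin. Infinite-dimensional generative diffusions via Doob's h-transform. arXiv:2602.06621, 2026.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

Y. Qi, W. Dai, and X. Zhu. Synthetic data augmentation for functional data: Wasserstein risk bounds and diffusion-based conditional generation. arXiv:2610.34120, 2026.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

R. Tang, L. Lin, and Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124, 2024.

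R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159, 1993.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## A AUXILIARY STATEMENTS

### A.1 RESULTS FROM THE LITERATURE

**(F1)** If a narrowly continuous curve $(\rho_t)_{t\in[0,1]}$ of laws with finite second moments on a Euclidean space solves $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$ weakly, then $\mathcal W_2(\rho_0,\rho_1)\le\int_0^1\|v_t\|_{L^2(\rho_t)}dt$. If $v_t$ is Lipschitz with linear growth, uniformly in $t$, then its flow transports the $\rho_t$ to one another (Ambrosio et al., 2008, Theorem 8.3.1 and Proposition 8.1.8).

**(F2)** For $u\in\mathcal H$, $\|u-I_mu\|\lesssim m^{-s/d}\|u\|_{\mathcal H}$. This is the sampling inequality of Arcangéli et al. (2007) applied to $u-I_mu$. Also $\inf_{v\in\mathcal P_k}\|u-v\|\lesssim(k+1)^{-s}\|u\|_{\mathcal H}$, by extension to a cube and Canuto & Quarteroni (1982).

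**(F3)** In a ball of radius $\rho$ in $\mathbb R^d$, the points within distance $\eta\le\rho$ of the zero set of a nonzero polynomial of degree at most $p$ have volume at most $C_d\sum_{j=1}^d(p\eta)^j\rho^{d-j}$ (Wongkew, 1993).

**(F4)** The densities in Assumption 1 have $L^2$ metric entropy $O(\tau^{-L/\theta})$ at radius $\tau$ (Edmunds & Triebel, 1996). Since they are bounded above and below, some estimator $\tilde f$ satisfies $\mathbb E\|\tilde f-f\|_2^2\lesssim N^{-2\theta/(2\theta+L)}$ uniformly over them (Yang & Barron, 1999).

**(F5)** For $C,C'\succeq0$, $\|C^{1/2}-C'^{1/2}\|_{\rm HS}^2\le\|C-C'\|_{\rm tr}$ (Powers & Størmer, 1970). Hence Gaussians with the same mean and covariances $C,C'$ satisfy $\mathcal W_2^2\le\|C-C'\|_{\rm tr}$.

### A.2 REGRESSION ON THE GLOBAL STATE

Let $K=\dim\mathcal V\asymp h^{-L}$ and $n=Nh^L$. Then $nh^2\asymp h^{-2(\beta-\gamma)}$ grows like a positive power of $N$.

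Let $\varphi_\nu$ be the Lagrange basis of $\mathcal V$, with nodes $a_\nu$. Each $\varphi_\nu$ is supported on the cells containing $a_\nu$. Scaling from one cell gives

$$|\varphi_\nu|\lesssim1,\qquad|\nabla\varphi_\nu|\lesssim h^{-1},\qquad\Big\|\sum_\nu c_\nu\varphi_\nu\Big\|_2^2\asymp h^L|c|^2.$$

By Taylor's formula on each cell, the nodal interpolant $\mathcal I$ satisfies

$$\sup_a\|g(a)-\mathcal Ig(a)\|\lesssim h^\beta\|g\|_{C^\beta},\qquad\operatorname{Lip}(\mathcal Ig)\lesssim\|g\|_{C^\beta}.\tag{13}$$

This holds for $g$ with values in any normed space, with the same constants.

Write $\langle u,v\rangle_f=\int uvf$ and $\langle u,v\rangle_N=N^{-1}\sum_iu(A^i)v(A^i)$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_f$ projection onto $\mathcal V$. Local averaging and the Poincaré inequality (Clément, 1975) give

$$\|\phi-\Pi\phi\|_f\lesssim\min\{\|\phi\|_2,\ h\|\nabla\phi\|_2\}.\tag{14}$$

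Let $\mathcal E_1$ be the event that $|\langle u,v\rangle_N-\langle u,v\rangle_f|\le h\|u\|_f\|v\|_f$ for all cellwise polynomials $u,v$ of coordinate degree at most $\lceil\beta\rceil$, continuous or not.

**Lemma 1.** *We have $\mathbb P(\mathcal E_1^c)\lesssim Ke^{-cnh^2}$ and $\|\Pi g\|_\infty\lesssim\|g\|_\infty$. On $\mathcal E_1$ the fit is unique, and*

$$\sum_i|\omega_i(a)|\lesssim1,\qquad|\omega_i(a)|\lesssim n^{-1},\qquad\int_\Omega|\omega_i|\lesssim N^{-1}.$$

*Proof.* On each cell choose an $f$-orthonormal polynomial basis. A product of two of its elements has sup norm and variance $O(h^{-L})$. Bernstein's inequality at level $ch$, with a union bound over the cells, gives the probability estimate.

On $\mathcal E_1$, each cell contains $O(n)$ samples. Since $h\le\frac12$, the matrix $G=h^{-L}(\langle\varphi_\nu,\varphi_{\nu'}\rangle_N)$ has spectrum in a fixed interval $[c,C]$ with $c>0$. Write $G=C(I-T)$ with $\|T\|_{\rm op}\le1-c/C$. By locality of the basis, a row of $T^k$ has $O((1+k)^L)$ nonzero entries. Its $\ell^1$ norm is therefore $O((1+k)^{L/2}(1-c/C)^k)$. Summing the Neumann series shows that the rows and columns of $G^{-1}$ have bounded $\ell^1$ norm.

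The three bounds now follow from $\omega_i(a)=n^{-1}\varphi(a)^TG^{-1}\varphi(A^i)$. The same argument for the population Gram matrix bounds $\Pi$. □

Let $(e_\ell,\tau_\ell)_{\ell\ge1}$ be the Neumann eigenpairs of $-\Delta$ on $\Omega$, in increasing order. Then

$$1+\tau_\ell\asymp\ell^{2/L},\qquad\|g\|_{*,w}^2=\sum_\ell\frac{(\int ge_\ell)^2}{\tau_\ell+w^{-2}}.\tag{15}$$

**Lemma 2.** *Let $(A^i,y_i)$ be i.i.d. with $\mathbb E[y_i\mid A^i]=g(A^i)$ and $\mathbb E[y_i^2\mid A^i]\lesssim1$. Let $\hat g=\sum_i\omega_iy_i$. For $0<w\le1$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E_1}\|f(\hat g-g)\|_{*,w}^2\big]\lesssim(w\wedge h)^2\|g-\Pi g\|_f^2+\frac1N\sum_{\ell\le K}(w\wedge\ell^{-1/L})^2 .$$

*Proof.* We have $\langle g-\Pi g,\phi\rangle_f=\langle g-\Pi g,\phi-\Pi\phi\rangle_f$. Thus (14) gives $\|f(g-\Pi g)\|_{*,w}\lesssim(w\wedge h)\|g-\Pi g\|_f$.

It remains to bound $u=\hat g-\Pi g$. Define $\tilde u\in\mathcal V$ by

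$$\langle\tilde u,v\rangle_f=\frac1N\sum_i\big(y_i-\Pi g(A^i)\big)v(A^i),\qquad v\in\mathcal V.$$

The summands are centered, and $\Pi g$ is bounded by Lemma 1. Since $\langle\tilde u,\phi\rangle_f=\langle\tilde u,\Pi\phi\rangle_f$,

$$\mathbb E\langle\tilde u,\phi\rangle_f^2\lesssim\|\phi\|_2^2/N\quad\text{for all }\phi\in L^2(\Omega),\qquad\mathbb E\|\tilde u\|_f^2\lesssim K/N.$$

Use the first estimate for the terms $\ell\le K$ in (15). Use the second, with Parseval's identity, for the terms $\ell>K$. This gives

$$\mathbb E\|f\tilde u\|_{*,w}^2\lesssim\frac1N\sum_{\ell\le K}(w\wedge\ell^{-1/L})^2+\frac KN(w\wedge h)^2.$$

The last term is at most a constant times the preceding one.

The normal equations say that $\langle u,v\rangle_N=\langle\tilde u,v\rangle_f$ for $v\in\mathcal V$. On $\mathcal E_1$ this gives $\|u-\tilde u\|_f\le h\|u\|_f$, hence $\|u-\tilde u\|_f\le2h\|\tilde u\|_f$. Therefore

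$$\|f(u-\tilde u)\|_{*,w}\lesssim wh\|\tilde u\|_f\le(w\wedge h)\|\tilde u\|_f,$$

whose mean square is again $O((w\wedge h)^2K/N)$. □

## B PROOFS

### B.1 PROOF OF PROPOSITION 1

(i) Let $X_0$ be independent of a nondegenerate Gaussian vector $X_1$, and let $X_t=\alpha_tX_0+\sigma_tX_1$. Differentiating $\mathbb E\Phi(X_t)$ for test functions $\Phi$ shows that the laws of $X_t$ solve the continuity equation with velocity $\mathbb E[\dot X_t\mid X_t]$. This velocity is the right side of (3) with $D=\mathbb E[X_0\mid X_t]$. It is affine if $X_0$ is Gaussian. It is Lipschitz if $X_0$ is bounded, because the Jacobian of $D$ is a bounded multiple of the posterior covariance. Thus (F1) gives the claim for the global flow.

Apply the same fact on $\mathcal P_{\bar p}$ with $X_0=\tilde U$. It yields a polynomial-valued trajectory with the asserted law at time $\epsilon$. By (4) and (6), this trajectory solves the pointwise residual equations. Those equations consist of an affine system for the context values and, given these, a scalar affine equation at each query. Their solution is therefore unique.

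(ii) By the interior cone condition, there is $\rho=\rho(\chi,r_0)>0$ such that each set $\chi\cap B(q,r_0/2)\setminus\{q\}$ contains a ball $B_{2\rho}$. The fill distance $\eta$ satisfies $(p+1)\eta\le C_Xc_*$, so $\eta<\rho$ for small $c_*$.

If the fit at $q$ is not unique, a nonzero $u\in\mathcal P_p$ vanishes on $X_m\cap B_{2\rho}$. Every point of the concentric ball $B_\rho$ is then within $\eta$ of a zero of $u$. For small $c_*$ this contradicts (F3). □

### B.2 PROOF OF THEOREM 2

All matrix directions $X,V$ below are symmetric with zero $(0,0)$ entry. Let $X^\flat$ be the lower triangular matrix with $X^\flat+(X^\flat)^T=X$. Its row $0$ vanishes, so we regard $X^\flat y$ as a vector in $\mathbb R^J$. Put $|X|_w^2=\sum_{j,k}w_{j\vee k}^2X_{jk}^2$. For any random vector $y$,

$$\mathbb E\sum_jw_j^2(X^\flat y)_j^2\le|X|_w^2\sup_{|x|=1}\mathbb E(x^Ty)^2.\tag{16}$$

Since $s>d/2$, we have $\sum_{j,k}w_{j\vee k}^2=\sum_j(2j+1)w_j^2\lesssim1$. Hence

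$$|X|_w\lesssim\max_{j,k}|X_{jk}|.\tag{17}$$

*Step 1: derivatives of a Gaussian law.* Fix a matrix $Q$ with spectrum in $[\kappa^{-1},\kappa]$, and let $z\sim\pi_Q$. The vector $(I+tX^\flat Q^{-1})\bar z$ is Gaussian, has zeroth coordinate $1$, and has second moment $Q+tX+O(t^2)$. Writing $\partial_X$ for the derivative in $Q$ along $X$, we obtain, for smooth compactly supported $\Phi$,

$$\partial_X\int\Phi\,\pi_Q=\int\nabla_z\Phi\cdot X^\flat Q^{-1}\bar z\ \pi_Q.\tag{18}$$

Let $\Lambda_V=\partial_V\log\pi_Q$. Differentiating (18) along $V$ gives

$$\partial_V\partial_X\int\Phi\,\pi_Q=\int\nabla_z\Phi\cdot X^\flat y_V\ \pi_Q,\qquad y_V=Q^{-1}\big(\Lambda_V\bar z-VQ^{-1}\bar z\big).\tag{19}$$

Let $b,\Sigma$ be the mean and covariance of $\pi_Q$. Then $|b|^2\le\kappa$. Also $\Sigma^{-1}$ is a principal block of $Q^{-1}$, so $\Sigma$ has spectrum in $[\kappa^{-1},\kappa]$. The derivatives of $b$ and $\Sigma$ along $V$ satisfy $|\dot b|+\|\dot\Sigma\|_{\rm HS}\lesssim\|V\|_{\rm HS}$. By the Gaussian Fisher information formula,

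$$\mathbb E\Lambda_V^2=\dot b^T\Sigma^{-1}\dot b+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{\rm HS}^2\lesssim\|V\|_{\rm HS}^2.$$

By hypercontractivity, a Gaussian polynomial of degree at most two has $L^4$ norm at most three times its $L^2$ norm. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\Lambda_V^2+\sup_{|x|=1}\mathbb E(x^Ty_V)^2\lesssim\|V\|_{\rm HS}^2.\tag{20}$$

Apply (18), (16) and (F1) along the segment from $Q(a)$ to $Q(a')$. This gives $\mathcal W_{2,w}(\pi_{Q(a)},\pi_{Q(a')})\lesssim|Q(a)-Q(a')|_w$. By (17), the second assertion of the theorem follows.

*Step 2: splitting the error.* Let $E=Q'-Q$. The Riesz theorem provides $\phi_{jk}\in H^1(\Omega)$ with

$$\int fE_{jk}\,\zeta=\int\big(\nabla\phi_{jk}\cdot\nabla\zeta+w_{j\vee k}^{-2}\phi_{jk}\,\zeta\big)\qquad\text{for all }\zeta\in H^1(\Omega).\tag{21}$$

Define matrix fields $V_\iota=(\partial_{a_\iota}\phi_{jk})_{j,k}$ for $\iota\le L$, and $R=(w_{j\vee k}^{-2}\phi_{jk})_{j,k}$. They are symmetric with zero $(0,0)$ entry, and

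$$\int_\Omega\Big(\sum_\iota\|V_\iota\|_{\rm HS}^2+|R|_w^2\Big)=\sum_{j,k}\|fE_{jk}\|_{*,w_{j\vee k}}^2.\tag{22}$$

*Step 3: a velocity field.* Let $Q_t=Q+tE$, which is $\kappa$-regular, and let $\rho_t=f\pi_{Q_t}$. For $\Phi\in C_c^\infty(\mathbb R^L\times\mathbb R^J)$, put $\Psi(a,Q)=\int\Phi(a,z)\pi_Q(z)\,dz$. Then

$$\frac d{dt}\int\Phi\,d\rho_t=\int_\Omega f(a)\,\partial_{E(a)}\Psi(a,Q_t(a))\,da.$$

The entries of $a\mapsto\nabla_Q\Psi(a,Q_t(a))$ are Lipschitz, so they may serve as the test functions in (21). With $X_\iota=\partial_{a_\iota}Q_t$, the chain rule gives

$$\frac d{dt}\int\Phi\,d\rho_t=\int_\Omega\Big(\sum_\iota\partial_{V_\iota}\partial_{a_\iota}\Psi+\sum_\iota\partial_{V_\iota}\partial_{X_\iota}\Psi+\partial_R\Psi\Big)\,da.$$

Here $\partial_{a_\iota}$ acts only on the first argument of $\Psi$, and the matrix directions are held fixed in each derivative. By (18) and (19), $\rho_t$ solves the continuity equation with velocity

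$$v^{a_\iota}=\frac{\Lambda_{V_\iota}}f,\qquad v^z=\frac1f\Big(\sum_\iota X_\iota^\flat\,y_{V_\iota}+R^\flat Q_t^{-1}\bar z\Big).$$

By (17), $|X_\iota|_w\lesssim1$. Hence (16) and (20) yield

$$\int\Big(|v^a|^2+\sum_jw_j^2(v^z_j)^2\Big)d\rho_t\lesssim\int_\Omega\Big(\sum_\iota\|V_\iota\|_{\rm HS}^2+|R|_w^2\Big).$$

Now (22) and (F1) give (7). □

### B.3 PROOF OF PROPOSITION 3

Regard $B$ as a map into $L^2(\chi)$, and put $x=B^*g$. Then $\mathsf m_g(a)=\langle b(a)-b(0),x\rangle_E$ and $\mathsf v_g(a)=\langle\Sigma(a)x,x\rangle_E$. The left side of (8) is $O(\|x\|_E^2)$, while $\mathsf v_g\ge c\|x\|_E^2$. The moment bound holds because $B$ is Hilbert–Schmidt into $\mathcal H$. □

### B.4 PROOF OF PROPOSITION 4

Let $K_0=\lceil N^{L/(2\theta+L)}\rceil$. Take $\tilde f$ from (F4), and replace its first $K_0$ coefficients in the basis $(e_\ell)$ by $N^{-1}\sum_ie_\ell(A^i)$. Call the result $\check f$. By (15),

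$$\mathbb E\|\check f-f\|_{*,1}^2\lesssim\frac1N\sum_{\ell\le K_0}\ell^{-2/L}+K_0^{-2/L}N^{-\frac{2\theta}{2\theta+L}}.$$

For $L\ge3$ this is $O(N^{-2(\theta+1)/(2\theta+L)})$. For $L=2$ it is $O(N^{-1}\log(2N))$. The latter is $O(\varrho_N^2)$, since $4\gamma<L+2$ makes the exponent of $\varrho_N$ smaller than $\frac12$.

The densities with values in $[M^{-1},M]$ form a compact convex set in the Hilbert norm $\|\cdot\|_{*,1}$. Let $\hat f$ be the projection of $\check f$ onto this set, so that $\|\hat f-f\|_{*,1}\le\|\check f-f\|_{*,1}$.

As in Peyre (2018), solve $-\Delta\phi=\hat f-f$ with Neumann boundary conditions. Apply (F1) to $\rho_t=(1-t)f+t\hat f$ with velocity $\nabla\phi/\rho_t$. Since $\hat f-f$ has mean zero, (15) gives

$$\mathcal W_2(f,\hat f)\le\sqrt M\,\|\nabla\phi\|_2\lesssim\|\hat f-f\|_{*,1}.\qquad\square$$

### B.5 PROOF OF PROPOSITION 5

*Step 1: regularity.* We have $\gamma d/s=2(1-\gamma)$ and $n\asymp h^{-2\beta-2(1-\gamma)}$. Therefore

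$$J+1\lesssim h^{-(\beta+\gamma)d/s},\qquad (J+1)/n\lesssim h^{\beta(2-d/s)}\longrightarrow0.\tag{23}$$

Put $\xi_i=\bar Z^i(\bar Z^i)^T-Q(A^i)$. The fit reproduces $\mathcal V$, so

$$\hat Q-\mathcal IQ=\sum_i\omega_i\,(Q-\mathcal IQ)(A^i)+\sum_i\omega_i\,\xi_i.\tag{24}$$

Condition on a configuration $(A^i)$ in $\mathcal E_1$. By (13) and Lemma 1, the first sum has operator norm $O(h^\beta)$.

For unit vectors $x,y$, the variables $x^T\xi_iy$ are independent and centered, with bounded subexponential norm. Fix a node $a_\nu$, and take either $c_i=\omega_i(a_\nu)$ for all $i$ or $c_i=|\omega_i(a_\nu)|$ for all $i$. Lemma 1 gives $\sum c_i^2+\max|c_i|\lesssim1/n$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) yields

$$\mathbb P\Big(\Big|\sum_ic_i\,x^T\xi_iy\Big|>\tau\Big)\le2e^{-cn\tau^2},\qquad0<\tau\le1.$$

We use this in two ways. First take coordinate vectors $x,y$ and $\tau=h$. Then take $x=y$ in a $\frac14$-net of the sphere with at most $9^{J+1}$ points, and $\tau=\tau_0$, a small constant. The union of the failure events has probability at most

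$$CK\big((J+1)^2e^{-cnh^2}+9^{J+1}e^{-cn\tau_0^2}\big).$$

Outside this union, every sum $\sum_ic_i\xi_i$ has entries at most $h$ in absolute value and operator norm at most $2\tau_0$. Let $\mathcal E\subset\mathcal E_1$ be the resulting event. By (23) and Lemma 1, $\mathbb P(\mathcal E^c)\le N^{-2}$ for large $N$.

Since $\omega_i=\sum_\nu\omega_i(a_\nu)\varphi_\nu$, the bounds on $\sum_i\omega_i\xi_i$ extend from the nodes to $\Omega$ up to a constant. Thus $\|\hat Q-Q\|_{\rm op}\le1/(2\kappa)$ for small $\tau_0$ and large $N$. Each entry of (24) is an element of $\mathcal V$ of size $O(h)$, so its Lipschitz constant is $O(1)$. Together with (13), this proves that $\hat Q$ is regular.

The first bound in (9) follows from $|\omega_i(a)|\le\sum_\nu|\varphi_\nu(a)||\omega_i(a_\nu)|$, Lemma 1, and the estimate with $c_i=|\omega_i(a_\nu)|$. The second is part of Lemma 1.

*Step 2: risk.* We have $w_j=(1+j)^{-1/(2-2\gamma)}$ with $\gamma>\frac12$. For $0<x\le1$, splitting the sums at $1+j=x^{-(2-2\gamma)}$ gives

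$$\sum_{j\ge0}(w_j\wedge x)^2\lesssim x^{2\gamma},\qquad\sum_{j\ge0}(2j+1)(w_j\wedge x)^2\lesssim x^{4\gamma-2}.$$

Apply Lemma 2 to each entry, with $y_i=\bar Z^i_j\bar Z^i_k$ and $w=w_{j\vee k}$. By (13), every row of the symmetric matrix $Q-\mathcal IQ$ has Euclidean norm $O(h^\beta)$. The bias terms therefore sum to at most a constant times

$$\sum_j(w_j\wedge h)^2\sum_k\|(Q-\mathcal IQ)_{jk}\|_f^2\lesssim h^{2\beta+2\gamma}.$$

Since $4\gamma-2<2\le L$, the variance terms sum to

$$\frac1N\sum_{\ell\le K}\sum_j(2j+1)(w_j\wedge\ell^{-1/L})^2\lesssim\frac1N\sum_{\ell\le K}\ell^{-\frac{4\gamma-2}L}\lesssim\frac{h^{4\gamma-2-L}}N\asymp h^{2\beta+2\gamma}.$$

This proves (10). □

### B.6 PROOF OF THEOREM 6

Because of the reset following (5), we always have $\mathcal W_2(\mu_F,\mu_{\hat F})\lesssim\sqrt N+\epsilon_{\rm stop}$. We may therefore assume that $N$ is large and disregard an event of probability $N^{-2}$.

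Fix $\mathsf K\in\mathcal G^\beta(M)$ with mean function $H$, and put $\Delta^2=\mathbb E\,\mathcal W_2^2(\mu_{U_0|A_0},\mathsf K_{A_0})$. Using a measurable choice of optimal couplings, extend the training set to i.i.d. triples $(A^i,U^i,U'^i)$ with

$$U'^i\mid A^i\sim\mathsf K_{A^i},\qquad\mathbb E\|U^i-U'^i\|^2=\Delta^2.$$

The map $(a,u)\mapsto\mathcal Ra+u$ is Lipschitz, so it suffices to compare joint laws on $\mathbb R^L\times L^2(\chi)$. We write $\mu\otimes\mathsf K$ for the joint law with marginal $\mu$ and kernel $\mathsf K$.

*Step 1: coordinates.* These coordinates are used only in the analysis. Let $\lambda_1\ge\dots\ge\lambda_J>0$ be the nonzero covariance eigenvalues of $PU$ under $U\sim\mathsf K_0$. Let $g_j\in\mathcal P_{\bar p}$ be corresponding orthonormal eigenfunctions.

By (F2) and the variational characterization of eigenvalues, $\sum_{j>D_k}\lambda_j\lesssim(k+1)^{-2s}$ for every $k$. Since $D_k\asymp(k+1)^d$, the trace is bounded, and $(\lambda_j)$ decreases, it follows that

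$$\lambda_j\lesssim w_j^2.\tag{25}$$

If $g\in\mathcal P_{\bar p}$ is orthogonal to all $g_j$, then $\mathsf v_g(0)=0$, and (8) forces $\mathsf m_g\equiv\mathsf v_g\equiv0$. Hence

$$PU'^i=T\bar Z^i,\qquad T\bar z=z_0\,PH(0)+\sum_{j=1}^J\sqrt{\lambda_j}\,z_jg_j,$$

where $Z^i\mid A^i=a\sim\mathcal N(b(a),\Sigma(a))$ and $\Sigma(0)=I$. Also $\|T\|_{\rm HS}\lesssim1$.

Apply (8) to $g=\sum_jx_j\lambda_j^{-1/2}g_j$ with $|x|=1$. This gives

$$1\le\|x^Tb\|_{C^\beta}^2+\|x^T\Sigma x\|_{C^\beta}\le M\inf_ax^T\Sigma(a)x\le M.$$

So $b$ and $\Sigma$ have bounded $C^\beta$ norms, in Euclidean and operator norm respectively, and $\Sigma\succeq I/M$. The moment matrix

$$Q=\begin{pmatrix}1&0\\b&I\end{pmatrix}\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}1&b^T\\0&I\end{pmatrix}$$

thus satisfies the hypotheses of Proposition 5 with a constant $\kappa$. From now on we work on its event $\mathcal E$.

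Let $\mathsf K^Q_a$ be the law of $T\bar z$ under $\pi_{Q(a)}$, and define $\mathsf K^{\hat Q}_a$ likewise. By the coupling and (F2),

$$\mathcal W_2\big(\operatorname{Law}(A_0,U_0),\ \mu_A\otimes\mathsf K^Q\big)\lesssim\Delta+(\bar p+1)^{-s}\lesssim\Delta+D_p^{-s/d}+\varrho_N.\tag{26}$$

*Step 2: learning.* By (25), the map $(a,z)\mapsto(a,T\bar z)$ is Lipschitz for the weighted norm of Theorem 2. Hence (7) and (10) give

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal W_2(\mu_A\otimes\mathsf K^Q,\ \mu_A\otimes\mathsf K^{\hat Q})\big]\lesssim\varrho_N.\tag{27}$$

*Step 3: global stage.* Reflection into $\Omega$ is $1$-Lipschitz and fixes $\Omega$. By Proposition 1, $\mathcal W_2(\hat f,\mu_{\hat A})\lesssim\epsilon_{\rm stop}$. By Theorem 2, $a\mapsto\mathsf K_a^{\hat Q}$ is Lipschitz in $\mathcal W_2$. Coupling first the global states and then the residuals gives

$$\mathcal W_2\big(\mu_A\otimes\mathsf K^{\hat Q},\ \mu_{\hat A}\otimes\mathsf K^{\hat Q}\big)\lesssim\mathcal W_2(f,\hat f)+\epsilon_{\rm stop}.\tag{28}$$

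This holds at every outcome in $\mathcal E$, so the two stages may share their training data.

Given $A_1$, the vector $\alpha_\epsilon\tilde A+\sigma_\epsilon A_1$ has density at most $2^LM$ on a cube of side at most $2$. On that cube, reflection is a piecewise isometry and is almost everywhere at most $2^L$-to-one. Thus $\mu_{\hat A}$ has density at most $4^LM$.

*Step 4: discretization and misspecification.* The estimator uses $Y^i=T\bar Z^i+\varepsilon_i$, where $\varepsilon_i=P(I_mU^i-U'^i)$. By (F2), $\mathbb E\|\varepsilon_i\|^2\lesssim m^{-2s/d}+\Delta^2$. We claim that

$$\mathcal W_2^2\big(\mathsf K_a^{\hat Q},\ \mathcal N(\hat H(a),\hat C(a))\big)\lesssim\delta(a)^2:=\sum_i|\omega_i(a)|\,\|\varepsilon_i\|^2.\tag{29}$$

Fix $a$ and suppress it. Regress the perturbations on the coordinates by setting

$$T_1=\Big(\sum_i\omega_i\,\varepsilon_i(\bar Z^i)^T\Big)\hat Q^{-1},\qquad\varepsilon_i'=\varepsilon_i-T_1\bar Z^i.$$

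The sum in parentheses is a product of two operators. The first has columns $\operatorname{sign}(\omega_i)|\omega_i|^{1/2}\varepsilon_i$ and Hilbert–Schmidt norm $\delta$. The second has rows $|\omega_i|^{1/2}(\bar Z^i)^T$ and bounded operator norm, by (9). Hence $\|T_1\|_{\rm HS}\lesssim\delta$. A second use of (9) gives $\sum_i|\omega_i|\|\varepsilon_i'\|^2\lesssim\delta^2$.

By construction $\sum_i\omega_i\varepsilon_i'(\bar Z^i)^T=0$, and column $0$ of this identity gives $\sum_i\omega_i\varepsilon_i'=0$. Let $\mathcal N(H',C')$ be the law of $(T+T_1)\bar z$ under $\pi_{\hat Q}$. It lies within $O(\delta)$ of $\mathsf K^{\hat Q}$. Substituting $Y^i=(T+T_1)\bar Z^i+\varepsilon_i'$ in (5) shows that, before the reset,

$$\hat H=H',\qquad\hat C=[C'+R']_+,\qquad R'=\sum_i\omega_i\,\varepsilon_i'\otimes\varepsilon_i',\qquad\|R'\|_{\rm tr}\lesssim\delta^2.$$

Since $C'\succeq0$, the negative part of $C'+R'$ has trace at most $\|R'\|_{\rm tr}$. Thus $\|\hat C-C'\|_{\rm tr}\lesssim\delta^2$, and (F5) proves (29) before the reset.

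The law $\mathsf K^{\hat Q}$ has second moment at most a constant $C$. If the reset is triggered, the distance to $\mathsf K^{\hat Q}$ was at least $\sqrt N-\sqrt C$ and becomes at most $\sqrt C$. So (29) also holds after the reset when $N\ge4C$.

Integrate (29) against $\mu_{\hat A}$, using its bounded density and (9). This gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal W_2^2\big(\mu_{\hat A}\otimes\mathsf K^{\hat Q},\ \mu_{\hat A}\otimes\mathcal N(\hat H,\hat C)\big)\big]\lesssim\frac1N\sum_i\mathbb E\|\varepsilon_i\|^2\lesssim m^{-2s/d}+\Delta^2.\tag{30}$$

*Step 5: stopping.* By Proposition 1, the generated pair has the law of $(\hat A,\alpha_\epsilon\tilde U+\sigma_\epsilon U_1)$, where $(\hat A,\tilde U)\sim\mu_{\hat A}\otimes\mathcal N(\hat H,\hat C)$. Under any coupling with the data,

$$\|\alpha_\epsilon\tilde U+\sigma_\epsilon U_1-U_0\|\le\|\tilde U-U_0\|+(1-\alpha_\epsilon)\|U_0\|+\sigma_\epsilon\|U_1\|.$$

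Since $\mathbb E\|U_1\|^2=1$, stopping adds $O(\epsilon_{\rm stop})$. Combine this with (26), (27), (28), (30) and Proposition 4. The estimator does not depend on $\mathsf K$, so we may take the infimum over $\mathsf K$. □

*Remark.* If $S_L$ is bounded on $L^2(\chi)$, as for a basis encoder, one may apply $I-\mathcal RS_L$ to the generated residual. This map is then Lipschitz and fixes $U_0$, so the bound is unchanged.

### B.7 PROOF OF THEOREM 7

The minimax risks are nonincreasing in $N$, so we may take $N$ large. We use Fano's inequality in the following form. Suppose that $\mathsf N\ge16$ hypotheses are pairwise $2\varrho$ apart, and that the pairwise Kullback–Leibler divergences of the samples are at most $\frac14\log\mathsf N$. Then the minimax risk is at least $\varrho/2$.

Hoeffding's inequality shows that a Hamming ball of radius $b/4$ covers a fraction at most $e^{-b/8}$ of $\{\pm1\}^b$. Consequently, any subset of relative size $\vartheta$ contains at least $\vartheta e^{b/8}$ points that are pairwise $b/4$ apart. We call this the packing bound.

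Fix a nonzero smooth function $\psi$, compactly supported in the open unit cube of $\mathbb R^L$, with $\int\psi=0$ and $|\psi|\le1$. For a partition of $\Omega$ into equal cubes, let $\psi_k$ be its rescaling to the $k$-th cell.

*Step 1: residual directions.* Fix a ball in $\chi$. For each $J\ge1$, place in it $J+2L$ disjoint translates of a smooth bump of width comparable to $J^{-1/d}$. By scaling and interpolation between integer Sobolev orders, every $g$ in their span satisfies

$$\|g\|_{\mathcal H}\lesssim J^{s/d}\|g\|.\tag{31}$$

The span contains a $J$-dimensional subspace $E_J\subset\ker S_L$ that is $L^2$-orthogonal to the range of $\mathcal R$. For $u\in E_J$ we have $\|\mathcal Ra+u\|\asymp|a|+\|u\|$.

All residuals below take values in such a space, and their conditional second moments in $\mathcal H$ can be made as small as we wish by a constant rescaling. If the ball has diameter at most $l_c$, the Sobolev embedding therefore gives the covariance decay in the last sentence of the theorem.

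*Step 2: hypotheses for $\varrho_N$.* Use the cells of side $h$ from Section 3.2, and let $K_1\asymp h^{-L}$ be their number. Put $J=\lceil h^{-2(1-\gamma)}\rceil$, and let $g_1,\dots,g_J$ be an orthonormal basis of $E_J$.

Consider families $\Theta=(\Theta_k)_{k\le K_1}$ of symmetric $J\times J$ matrices with zero diagonal and off-diagonal entries $\pm1$. A uniformly random matrix of this kind has operator norm at most $C\sqrt J$ with probability at least $\frac12$ (Vershynin, 2018, Corollary 4.4.8). Apply the packing bound with $b=K_1J(J-1)/2$ and $\vartheta=2^{-K_1}$. It gives $\mathsf N$ families such that

$$\log\mathsf N\gtrsim K_1J^2,\qquad\max_k\|\Theta_k\|_{\rm op}\le C\sqrt J,\qquad\sum_k\|\Theta_k-\Theta_k'\|_{\rm HS}^2\gtrsim K_1J^2\quad(\Theta\ne\Theta').$$

Under hypothesis $\Theta$, let $A_0$ be uniform and let

$$U_0=c_1h\sum_jZ_jg_j,\qquad Z\mid A_0=a\sim\mathcal N(0,\Sigma_\Theta(a)),\qquad\Sigma_\Theta=I+\delta\sum_k\psi_k\Theta_k,\qquad\delta=\frac{c_2h^\beta}{\sqrt J}.$$

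In operator norm, $\|\Sigma_\Theta-I\|_{C^\beta}\lesssim c_2$. For small $c_2$, the spectra lie in $[\frac12,2]$ and (8) holds. By (31),

$$\mathbb E[\|U_0\|_{\mathcal H}^2\mid A_0]\lesssim c_1^2h^2J^{1+2s/d}\lesssim c_1^2.$$

These laws therefore belong to $\mathfrak M$ for small $c_1$.

Even if the functions are observed in full, the divergence between the samples under two hypotheses is at most

$$CN\sup_a\|\Sigma_\Theta(a)-\Sigma_{\Theta'}(a)\|_{\rm HS}^2\lesssim N\delta^2J^2=c_2^2Nh^{2\beta}J\asymp c_2^2K_1J^2.$$

This is below $\frac14\log\mathsf N$ for small $c_2$. Fix $c_1$ and $c_2$ accordingly.

*Step 3: separation.* For $\Theta\ne\Theta'$, let $\Gamma_k=\Theta_k-\Theta_k'$. For $a$ in cell $k$, define

$$\Phi(a,z)=h\,\psi_k(a)\,\frac{z^T\Gamma_kz}J,\qquad G(a,z)=\frac{|z^T\Gamma_kz|+|\Gamma_kz|}J.$$

Then

$$\mathbb E_\Theta\Phi-\mathbb E_{\Theta'}\Phi=\frac{h\delta}J\sum_k\|\Gamma_k\|_{\rm HS}^2\,2^{-L}\!\int\psi_k^2\gtrsim h\delta J\asymp h^{\beta+\gamma}.\tag{32}$$

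We next show that

$$|\Phi(a,z)-\Phi(a',z')|\lesssim\big(G(a,z)+G(a',z')\big)\big(|a-a'|+h|z-z'|\big).\tag{33}$$

If $a$ and $a'$ lie in the same cell, this follows from $\operatorname{Lip}(h\psi_k)\lesssim1$ and

$$z^T\Gamma_kz-z'^T\Gamma_kz'=(\Gamma_kz+\Gamma_kz')^T(z-z').$$

If they lie in different cells $k$ and $k'$, then $\psi_k(a')=\psi_{k'}(a)=0$. Thus $h|\psi_k(a)|+h|\psi_{k'}(a')|\lesssim|a-a'|$, which again gives (33).

Under either hypothesis, given $A_0$ in cell $k$,

$$\mathbb E|\Gamma_kZ|^2+\operatorname{Var}(Z^T\Gamma_kZ)\lesssim\|\Gamma_k\|_{\rm HS}^2\lesssim J^2.$$

Since $\operatorname{tr}\Gamma_k=0$, we also have $|\mathbb E\,Z^T\Gamma_kZ|\lesssim\delta J^2$. This is $O(J)$, because $\delta J\asymp h^{\beta+\gamma-1}\le1$. Hence $\mathbb EG^2\lesssim1$ under both hypotheses.

By Step 1, the last factor in (33) is comparable to the $L^2$ distance between the corresponding functions. Integrate (33) against an optimal coupling and apply the Cauchy–Schwarz inequality. With (32), this gives

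$$\mathcal W_2(\mu_F^\Theta,\mu_F^{\Theta'})\gtrsim h^{\beta+\gamma}\asymp\varrho_N.$$

Fano's inequality yields the middle term of (11).

*Step 4: the global term.* This is the classical construction, as in Niles-Weed & Berthet (2022). Take $U_0=0$, cells of side $\eta\asymp N^{-1/(2\theta+L)}$, and

$$f_\varsigma=2^{-L}+c\,\eta^\theta\sum_k\varsigma_k\psi_k,$$

with sign vectors $\varsigma$ from the packing bound. The perturbation has $C^j$ norm $O(c\eta^{\theta-j})$ for each integer $j\geq0$. By interpolation, its $B^\theta_{p_0,q_0}$ norm is $O(c)$.

The divergences are $O(c^2N\eta^{2\theta})=O(c^2\eta^{-L})$, while $\log\mathsf N\gtrsim\eta^{-L}$. The test function $\eta\sum_k(\varsigma_k-\varsigma_k')\psi_k$ has bounded Lipschitz constant and shows that distinct hypotheses are at distance $\gtrsim\eta^{\theta+1}$. Fano's inequality gives the first term of (11).

*Step 5: the design term.* The space $E_{m+1}$ contains a function $g$ that vanishes on $X_m$ and has $\|g\|_{\mathcal H}=c$. By (31), $\|g\|\gtrsim m^{-s/d}$. Let $A_0$ be uniform and let $\xi$ be an independent standard Gaussian. The hypotheses $U_0=0$ and $U_0=\xi g$ produce the same training data and are at $\mathcal W_2$ distance $\|g\|$. Every estimator has risk at least $\|g\|/2$ under one of them. This completes the proof of (11).

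*Step 6: the conditional bound.* This is the regression lower bound of Stone (1982). Take $A_0$ uniform, a unit vector $g\in E_1$, cells of side $\eta\asymp N^{-1/(2\beta+L)}$, and

$$U_0=c_1\Big(\xi+c\,\eta^\beta\sum_k\varsigma_k\psi_k(A_0)\Big)g,$$

with $\varsigma$ from the packing bound. These laws belong to $\mathfrak M$ for small $c,c_1$, and their sample divergences are $O(c^2\eta^{-L})$. The conditional $\mathcal W_2$ distance dominates the distance between conditional means. The hypotheses are therefore $\gtrsim\eta^\beta$ apart in the metric of (12), and Fano's inequality proves (12). □
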